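\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\B}{\mathcal B}

\title{Singular regions at sharp corners in a control-constrained parabolic optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:}
We study box-constrained distributed control of the heat equation on a convex polygon or polyhedron, with a tracking functional and no Tikhonov term. We assume that the data are sufficiently regular, that the desired state satisfies the Dirichlet condition, and that the source term which generates it lies strictly between the control bounds at a given corner. If this corner is sharp enough, the adjoint state vanishes identically in a space-time neighborhood of it at the final time, for every initial value. The optimal control is then not bang-bang, and the global measure condition fails for every exponent. All triangles, tetrahedra and three-dimensional boxes have such a corner. For plane angles up to $\pi/4$ the same happens at every positive time, and this threshold is sharp. If all angles are obtuse, bang-bang solutions do occur. For a smallest angle in $(\pi/3,\pi/2]$ we obtain only a partial result.}

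\section{Introduction}
The subject of this article is the structure of the solution of
\begin{equation}\tag{$\mathbb P_\alpha$}\label{P}
\min_{u\in\Uad}J_\alpha(u)\quad\text{with}\quad
J_\alpha(u):=\frac12\norm{y(u)-y_d}^2_{L^2(\Omega_U)}+\frac\alpha2\norm{u}^2_{L^2(\Omega_U)}
\end{equation}
in the limit case $\alpha=0$. The state $y(u)$ solves the heat equation on $\Omega_U=(0,T)\times\Omega$ with source $u$ and homogeneous Dirichlet data. The domain $\Omega$ is a convex polygon or polyhedron, and $\Uad$ is defined by $a\le u\le b$.

Error estimates for problems of this kind commonly rest on the \emph{measure condition}
\begin{equation}\label{E:meas}
\meas\{|\bar p_0|\le\epsilon\}\le C\epsilon^\kappa\qquad\forall\,\epsilon>0
\end{equation}
for the optimal adjoint state. We refer to \cite{WW11}, \cite{DH12} and \cite{CWW18} for elliptic equations, to \cite{Dan18} for general linear operators, and to the article \cite{DH20} of von Daniels and Hinze, whose setting we adopt. Condition \eqref{E:meas} makes the solution $\bar u_0$ \emph{bang-bang}, i.e., $\bar u_0\in\{a,b\}$ almost everywhere. It concerns the unknown solution, and test examples are usually built backwards from a prescribed $\bar p_0$.

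We ask whether the shape of $\Omega$ can rule out bang-bang solutions. It can. Let $y_d$ vanish on $\partial\Omega$, let $f:=\partial_ty_d-\Delta y_d$, and let the data be regular in the sense of Assumption~\ref{A:data}. Suppose that $a<f<b$ holds at $(T,x_0)$, where $x_0$ is a corner whose first Dirichlet exponent is at least $3$. Then $\bar p_0=0$ and $\bar u_0=f$ near $(T,x_0)$, however large the data are (Theorem~\ref{T:final}). In the plane this covers angles up to $\pi/3$. On a cube or a tetrahedron with constant bounds $a<0<b$, no initial value and no smooth desired state satisfying the boundary condition lead to a bang-bang solution. If the exponent is at least $4$, the time $T$ can be replaced by any $t_0\in(0,T]$ (Theorem~\ref{T:all}).

Table~\ref{tab} collects our results for a plane model problem. We do not know whether bang-bang solutions exist in the situation of its third line, which includes the square.

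\begin{table}[hbt]
\centering
\begin{tabular}{c|p{8.6cm}}
\hline
smallest angle & solution of $(\mathbb P_0)$\\
\hline
$(0,\pi/4]$ & not bang-bang, with a singular region at every positive time\\
$(\pi/4,\pi/3]$ & not bang-bang, but equal to $a$ outside an arbitrarily short final time interval for suitable initial values\\
$(\pi/3,\pi/2]$ & never identically $a$ or identically $b$\\
$(\pi/2,\pi)$ & identically $a$ for suitable initial values, and then \eqref{E:meas} holds for all $\kappa<1$\\
\hline
\end{tabular}
\caption{The case $d=2$, $y_d=0$ with constant bounds $a<0<b$.}\label{tab}
\end{table}

Let us relate this to earlier work. Distributed time-optimal controls are bang-bang regardless of the corners, because their adjoint equation is homogeneous \cite[Remark~3.4]{BPV19}. The influence of corners on Dirichlet controls with $\alpha>0$ is analyzed in \cite{AMPR15}. The closest result known to us is due to Shahgholian \cite{Sha06}: the free boundary of the plane obstacle problem does not enter a convex corner near which the boundary datum vanishes. Our adjoint state solves a two-phase obstacle problem for $\partial_t^2-\Delta^2$, for which no comparison principle is available. We use a weighted positivity inequality instead, an idea from Maz'ya's work on linear equations of higher order, see \cite{Maz02}. The main point is to apply it to the time derivative of $\bar p_0$, with a weight that couples space and time.

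Our results concern distributed controls whose bounds are separated at the corner, as under the $\sigma$-condition in \cite{Dan18,DH20}. They do not cover located controls, nor bounds vanishing on $\partial\Omega$, which the discretization estimates of \cite{DH20} assume in the distributed case.

In the next section we reformulate the optimality system and give a criterion for $\bar p_0$ to vanish locally. The third section contains the main theorems and their consequences for Tikhonov regularization. In the last section an example shows what happens at wider angles.

\section{The optimal control problem}

\subsection{Problem setting and basic properties}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, $I:=(0,T)$, and $y_0\in L^2(\Omega)$. The state $y=y(u)$ is the weak solution of
\[
\partial_ty-\Delta y=u\ \text{ in }\Omega_U,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0.
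\]
For each $\alpha\ge0$, problem \eqref{P} has a unique solution $\bar u_\alpha$ with state $\bar y_\alpha$. The adjoint state solves $-\partial_t\bar p_\alpha-\Delta\bar p_\alpha=\bar y_\alpha-y_d$ with zero boundary and final values. By \cite[section~2.1]{DH20} we have
\[
\bar u_\alpha=P_{[a,b]}(-\bar p_\alpha/\alpha)\quad(\alpha>0),\qquad
\bar u_0=\begin{cases}a&\text{where }\bar p_0>0,\\ b&\text{where }\bar p_0<0,\end{cases}
\]
with the pointwise projection $P_{[a,b]}$. Moreover, $\bar u_\alpha\to\bar u_0$ in $L^2(\Omega_U)$ as $\alpha\to0$, and \eqref{E:meas} implies
\begin{equation}\label{E:rate}
\norm{\bar u_\alpha-\bar u_0}_{L^1(\Omega_U)}\le C\alpha^\kappa,
\end{equation}
see \cite[Theorems~6 and 11]{Dan18}. For an interval $J$ we put
\[
X(J):=H^1(J,L^2(\Omega))\cap L^2(J,H^2(\Omega)\cap H^1_0(\Omega))\hookrightarrow C(\bar J,H^1_0(\Omega)).
\]
The following assumption is in force throughout.

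\begin{assu}\label{A:data}
We have $y_d\in X(I)$. The functions $a\le b$ and $f:=\partial_ty_d-\Delta y_d$ are continuous on $\overline{\Omega_U}$, and their time derivatives belong to $L^\infty(\Omega_U)$.
\end{assu}

\begin{defi}[Singular region]
There is a \emph{singular region} at $(t_0,x_0)\in\overline{\Omega_U}$ if $\bar p_0$ vanishes on the intersection of $\Omega_U$ with a neighborhood of this point.
\end{defi}

In such a region $\bar y_0=y_d$ and $\bar u_0=f$. Hence $a\le f\le b$ at $(t_0,x_0)$ is necessary. We work with the strict version
\begin{equation}\label{E:sigma}
a(t_0,x_0)<f(t_0,x_0)<b(t_0,x_0).
\end{equation}

Next we describe the geometry. Move $x_0\in\partial\Omega$ to the origin, and write $r=|x|$ and $B_R=\{r<R\}$. Near the origin, $\Omega$ coincides with an open convex cone $K$. Let $\phi_j$ be orthonormal Dirichlet eigenfunctions of the spherical Laplacian $-\Delta_S$ on $K\cap S^{d-1}$, with $\phi_1>0$. We write the eigenvalues as $\lambda_j(\lambda_j+d-2)$, where $0<\lambda_1<\lambda_2\le\dots$, and call
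\[
\lambda=\lambda(x_0):=\lambda_1
\]
the \emph{exponent} of $x_0$. The function $H:=r^\lambda\phi_1$ is positive and harmonic in $K$. At a plane corner, and at an edge of a polyhedron, the angle $\omega$ gives $\lambda=\pi/\omega$.

Separation of variables yields the following \emph{Liouville property}. Let $g$ be harmonic in $K$, of class $H^1$ on bounded subsets, and zero on $\partial K$. If $\int_{K\cap B_R}g^2\le CR^{d+2\nu}$ for $R\ge1$, then $g$ is a linear combination of those $r^{\lambda_j}\phi_j$ with $\lambda_j\le\nu$.

\begin{lemm}[Domains with a sharp corner]\label{L:geo}
Every triangle, every three-dimensional box, and every convex polyhedron with at most five vertices has a vertex with $\lambda\ge3$.
\end{lemm}
\begin{proof}
A triangle has an angle $\omega\le\pi/3$. For a box, $H$ is a multiple of $x_1x_2x_3$.

The angular defects of a convex polyhedron add up to $4\pi$. If there are at most five vertices, one of them therefore has a cross section $K\cap S^2$ of perimeter at most $6\pi/5$. This is the perimeter of the cap $\{x_3>4/5\}$. By the isoperimetric inequality on the sphere, the area of $K\cap S^2$ is at most that of this cap. Caps minimize the first Dirichlet eigenvalue for given area \cite{Spe73}. Finally, the larger cap $\{x_3>\sqrt{3/5}\}$ has exponent $3$, as the harmonic polynomial $x_3(5x_3^2-3r^2)$ shows.
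\end{proof}

\subsection{The local problem}
Fix $t_0\in(0,T]$ and $x_0=0\in\partial\Omega$ such that \eqref{E:sigma} holds. We use the reversed time $s=t_0-t$ on $J:=(s_*,S)$, where $s_*=t_0-T$ and $S=t_0/2$, and regard
\[
p:=\bar p_0,\quad w:=\bar y_0-y_d,\quad \zeta:=f-\bar u_0,\quad \zeta_+:=f-a,\quad \zeta_-:=f-b
\]
as functions of $(s,x)$. The optimality system becomes
\begin{equation}\label{E:sys}
p_s-\Delta p=w,\qquad w_s+\Delta w=\zeta,\qquad p(s_*)=0,\qquad \zeta=\zeta_\pm\ \text{ where }\pm p>0.
\end{equation}
By parabolic regularity, $w$ is bounded on $J\times\Omega$, and $w$ and $p$ belong to $X:=X(J)$. The derivative $v:=p_s$ solves $v_s-\Delta v=w_s$ with $v(s_*)=w(s_*)\in H^1_0(\Omega)$. Thus $v$ and $\Delta p=v-w$ belong to $X$ as well, and
\begin{equation}\label{E:fourth}
p_{ss}-\Delta^2p=\zeta\qquad\text{in }L^2(J\times\Omega).
\end{equation}
Put $\B(\varphi,\psi):=\iint(\varphi_s\psi_s+\Delta\varphi\,\Delta\psi)$. For $\psi\in X$ with $\psi(S)=0$, testing \eqref{E:fourth} with $\psi$ and with $\psi_s$ gives
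\begin{align}
\B(p,\psi)&=-\iint\zeta\psi\qquad\text{if also }\psi(s_*)=0,\label{E:weakp}\\
\B(v,\psi)&=\iint\zeta\psi_s.\label{E:weakv}
\end{align}
For \eqref{E:weakv} we used $\Delta p(s_*)=0$ and the identity
\[
\frac{d}{ds}\int_\Omega\nabla\Delta p\cdot\nabla\psi=-\int_\Omega(\Delta v\,\Delta\psi+\Delta^2p\;\psi_s).
\]

Let $Q_\rho:=(-\rho^2,\rho^2)\times(K\cap B_\rho)$ if $t_0<T$, and $Q_\rho:=(0,\rho^2)\times(K\cap B_\rho)$ if $t_0=T$. We choose $\sigma,\rho_0>0$ such that $\rho_0^2\le\min(1/8,S/2)$, $\Omega\cap B_{\rho_0}=K\cap B_{\rho_0}$, $Q_{\rho_0}\subset J\times\Omega$, and
\[
\zeta_-\le-\sigma,\quad \zeta_+\ge\sigma,\quad\text{hence}\quad\zeta p\ge\sigma|p|\qquad\text{in }Q_{\rho_0}.
\]
The equations are invariant under the scaling
\[
p_\rho(s,x):=\rho^{-4}p(\rho^2s,\rho x),\quad w_\rho(s,x):=\rho^{-2}w(\rho^2s,\rho x),\quad \zeta_\rho(s,x):=\zeta(\rho^2s,\rho x).
\]
We set $N(\rho):=\norm{p_\rho}_{L^2(Q_1)}$. Norms without index are $L^2$ norms, and $C$ denotes a generic constant.

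The next lemma is an instance of the energy method for free boundaries, see \cite{ADS02}, arranged as a De Giorgi iteration.

\begin{lemm}[Criterion for a singular region]\label{L:crit}
If $\liminf_{\rho\to0}N(\rho)=0$, there is a singular region at $(t_0,x_0)$.
\end{lemm}
\begin{proof}
Let $q:=p_\rho$ with $\rho\le\rho_0$. Take a smooth function $0\le\xi\le1$ supported in $\{|s|<1,\,r<1\}$ with $|\xi_s|+|\nabla\xi|^2+|\Delta\xi|\le L$. Put
\[
\tilde q:=\xi^2q,\qquad E:=\Delta\tilde q-\xi^2\Delta q=4\xi\nabla\xi\cdot\nabla q+q\Delta(\xi^2),\qquad Y:=\iint_{Q_1\cap\supp\xi}q^2.
\]
The product rule gives
\[
q_s(\xi^4q)_s+\Delta q\,\Delta(\xi^4q)=\tilde q_s^2+(\Delta\tilde q)^2-4\xi^2\xi_s^2q^2-E^2+8|\nabla\xi|^2q(\Delta\tilde q-E).
\]
From $\norm{\xi\nabla q}^2=-\iint q(\Delta\tilde q-E+2\xi\nabla\xi\cdot\nabla q)$ we get $\norm{\xi\nabla q}^2\le C(\sqrt Y\norm{\Delta\tilde q}+LY)$, and so $\norm E^2\le C(L\sqrt Y\norm{\Delta\tilde q}+L^2Y)$. We insert $\psi=\xi^4q$ into the scaled form of \eqref{E:weakp} and obtain with Young's inequality
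\begin{equation}\label{E:cacc}
\norm{\tilde q_s}^2+\norm{\Delta\tilde q}^2+\sigma\iint\xi^4|q|\le CL^2Y.
\end{equation}
The left-hand side controls $\norm{\tilde q}^2_{H^1(Q_1)}$, and hence $\norm{\tilde q}^2_{L^4(Q_1)}$, since $d+1\le4$.

Let $r_j:=(1+2^{-j})/2$ and $Y_j:=\iint_{Q_{r_j}}q^2$. We use \eqref{E:cacc} with a cutoff between $Q_{r_{j+1}}$ and $Q_{r_j}$, for which $L\le C4^j$. H\"older's inequality gives
\[
Y_{j+1}\le\norm{q}_{L^1(Q_{r_{j+1}})}^{2/3}\norm{q}_{L^4(Q_{r_{j+1}})}^{4/3}\le C_1\,64^jY_j^{4/3}
\]
with $C_1$ independent of $\rho$. Choose $\rho$ such that $Y_0=N(\rho)^2$ satisfies $C_1Y_0^{1/3}\le64^{-3}$. Then $Y_j\le64^{-3j}Y_0$ by induction, and $q=0$ in $Q_{1/2}$.
\end{proof}

\section{Singular regions at corners}

\subsection{Weighted estimates for the time derivative}
For $\varepsilon>0$ we consider the weight
\[
m(s,x):=(r^2+cs+\varepsilon)^{-(d+2)/2}
\]
in two situations:
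\begin{enumerate}
\item[(F)] $t_0=T$, $\lambda\ge3$ and $c=5$,
\item[(I)] $t_0<T$, $\lambda\ge4$ and $c=0$.
\end{enumerate}

\begin{lemm}[Weighted positivity]\label{L:pos}
In both situations, every $\varphi\in X$ which vanishes for $s=S$ and for $r\ge\rho_0$ satisfies
\[
\B(\varphi,m\varphi)\ge\iint mr^{-4}\varphi^2 .
\]
\end{lemm}
\begin{proof}
Put
\[
\theta:=\frac{r^2}{r^2+cs+\varepsilon}\in(0,1),\qquad k:=\frac{d+2}2\,\theta,\qquad \tau:=\log r.
\]
Differentiation in $\tau$ at fixed $s$ is denoted by $D$ or by a prime. We have $(\sqrt m)'=-k\sqrt m$ and $\theta'=2\theta(1-\theta)$.

We begin with the spatial part at a fixed time. With $\Lambda_j:=\lambda_j+\frac{d-2}2$ we expand
\[
\varphi=r^{(4-d)/2}\sum_jV_j(\tau)\phi_j,\qquad
\Delta\varphi=r^{-d/2}\sum_j\big((D+1)^2-\Lambda_j^2\big)V_j\,\phi_j .
\]
At frequency $\xi$, the symbol of $(D+1)^2-\Lambda_j^2$ has modulus at least $\Lambda_j^2-1+\xi^2$. The homogeneous solutions $e^{(-1\pm\Lambda_j)\tau}$ cannot contribute to $V_j$, because $V_j=0$ for large $\tau$ and $e^{2\tau}V_j\in L^2(\mathbb R)$. Hence $V_j\in H^2(\mathbb R)$ and $\norm{r^{-2}\varphi}\le\norm{\Delta\varphi}$. This justifies the integrations by parts and the summation below.

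We drop the index and set $U:=\sqrt m\,V$ and $\gamma:=\Lambda^2-1-k^2$. The contribution of one mode to $\int\Delta\varphi\,\Delta(m\varphi)\,dx$ is
\begin{equation}\label{E:mode}
\begin{aligned}
&\int\big((D+1+k)^2-\Lambda^2\big)U\cdot\big((D+1-k)^2-\Lambda^2\big)U\,d\tau\\
&\quad=\int(U''+2U'-\gamma U)^2-\big(2kU'+(2k+k')U\big)^2\,d\tau\\
&\quad=\int U''^2+(2\Lambda^2+2-6k^2)\,U'^2+(\gamma^2-4k^2+3k'^2+4kk'')\,U^2\,d\tau .
\end{aligned}
\end{equation}
Since
\[
3k'^2+4kk''=4k^2(1-\theta)(7-11\theta)\ge-\tfrac{16}{11}k^2,
\]
the coefficient of $U^2$ is at least $\gamma^2-\frac{11}2k^2$.

In situation (I), the coefficient of $U'^2$ is positive and $\gamma\ge11$, so the coefficient of $U^2$ exceeds $1$. The time part is $m\varphi_s^2\ge0$. Summing over the modes proves the claim.

In situation (F) we need the time part as well. We use the following constants, where $\Lambda_0$ is a lower bound for all $\Lambda_j$:
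\[
\begin{array}{c|cccc}
 &k&\Lambda_0&\ell&G\\ \hline
d=2&2\theta&3&2&6\\
d=3&5\theta/2&7/2&11/2&9
\end{array}
\]
The coefficient of $U'^2$ in \eqref{E:mode} is at least $-2\ell$. We have $\int(U''^2-2\ell U'^2)\ge-\ell^2\int U^2$ and $\gamma\ge\Lambda_0^2-1-k^2>0$. Summation gives
\begin{equation}\label{E:space}
\int\Delta\varphi\,\Delta(m\varphi)\,dx\ge\int\Big((\Lambda_0^2-1-k^2)^2-\tfrac{11}2k^2-\ell^2\Big)mr^{-4}\varphi^2\,dx.
\end{equation}
Now fix $x$ and put $\tilde\varphi:=\sqrt m\,\varphi$ and $g:=G(1-\theta^2)r^{-2}\ge0$. Then
\[
\varphi_s(m\varphi)_s=\tilde\varphi_s^2-\tfrac{25}4k^2r^{-4}\tilde\varphi^2,\qquad g_s=10G\theta^3r^{-4},
\]
and
\[
0\le\int_0^S(\tilde\varphi_s+g\tilde\varphi)^2\,ds=\int_0^S\big(\tilde\varphi_s^2+(g^2-g_s)\tilde\varphi^2\big)\,ds-g(0)\tilde\varphi(0)^2 .
\]
Together with \eqref{E:space}, this yields $\B(\varphi,m\varphi)\ge\iint\Pi(\theta)\,mr^{-4}\varphi^2$ with
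\[
\Pi(\theta):=(\Lambda_0^2-1-k^2)^2-\tfrac{47}4k^2-\ell^2+10G\theta^3-G^2(1-\theta^2)^2 .
\]
For $d=2$ we find
\[
\Pi=24-39\theta^2+60\theta^3-20\theta^4=24-20\theta^2(1-\theta)^2-\theta^2(19-20\theta),
\]
and for $d=3$
\[
\Pi=\tfrac{245}{16}-\tfrac{833}{16}\theta^2+90\theta^3-\tfrac{671}{16}\theta^4\ge15-42\theta^2(1-\theta)^2-\theta^2(11-6\theta).
\]
As $\theta^2(1-\theta)^2\le\frac1{16}$, both expressions exceed $1$ on $[0,1]$.
\end{proof}

We apply this inequality to $v=p_s$. The nonsmooth term then has a favorable sign by monotonicity, a device familiar from the regularity theory of variational inequalities.

\begin{lemm}[Decay of the time derivative]\label{L:decay}
In situations (F) and (I), we have $\iint_{Q_\rho}v^2=o(\rho^{d+6})$ as $\rho\to0$. Equivalently, $\partial_sp_\rho\to0$ in $L^2(Q_R)$ for every $R>0$.
\end{lemm}
\begin{proof}
Let $\chi(s,x):=\chi_1(s)^2\chi_2(x)$. Here $\chi_1$ and $\chi_2$ are smooth with values in $[0,1]$, equal to $1$ near the origin, and supported in $\{|s|<\rho_0^2\}$ and $B_{\rho_0}$, respectively. Put $\mu:=m\chi^2$. All constants below are independent of $\varepsilon$.

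For almost every $x$, the function $p(\cdot,x)$ lies in $H^2(J)$ and vanishes at $s_*$. On its zero set, $p_s=p_{ss}=0$ almost everywhere. On a component $(s_1,s_2)$ of $\{\pm p(\cdot,x)>0\}$ we have
\[
\int_{s_1}^{s_2}\zeta\,(\mu p_s)_s\,ds=\big[\zeta_\pm\mu p_s\big]_{s_1}^{s_2}-\int_{s_1}^{s_2}(\partial_s\zeta_\pm)\,\mu p_s\,ds .
\]
The bracket is nonpositive. Indeed, $\pm\zeta_\pm\mu\ge0$ and $\pm p_s(s_1)\ge0$, while at $s_2$ either $\pm p_s\le0$ or $\mu=0$. We sum over the components, integrate in $x$, and obtain from \eqref{E:weakv}
\begin{equation}\label{E:mono}
\B(v,m\chi^2v)\le C\iint m\chi^2|v|.
\end{equation}

Next we compare the left-hand side with $\B(\chi v,m\chi v)$. The spatial integrands differ only on $\supp\nabla\chi_2$. There $m$ and its derivatives are uniformly bounded, so this difference contributes at most $C\norm v_X^2$. For the time parts we have
\[
(\chi v)_s(m\chi v)_s-v_s(m\chi^2v)_s=(m\chi_s^2+m_s\chi\chi_s)v^2\le Cm\chi v^2,
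\]
since $\chi_s^2\le C\chi$, and $|m_s|\le Cm$ on $\supp\chi_s$. By Lemma~\ref{L:pos} and \eqref{E:mono}, the finite quantity $F:=\iint mr^{-4}\chi^2v^2$ satisfies
\[
F\le C+C\iint m\chi|v|(1+|v|)\le C+C\sqrt F\,\Big(\iint_{Q_{\rho_0}}r^{2-d}(1+|v|)^2\Big)^{1/2},
\]
where we used $mr^4\le r^{2-d}$. The last integral is finite because $v\in L^2(J,L^\infty(\Omega))$. Hence $F\le C$.

Letting $\varepsilon\to0$, we see that $(r^2+cs)^{-(d+2)/2}r^{-4}v^2$ is integrable near the origin. On $Q_\rho$, the factor in front of $v^2$ is at least $\rho^{-(d+6)}/C$. This proves the claim.
\end{proof}

\subsection{The final time}

\begin{theo}\label{T:final}
Let Assumption~\ref{A:data} hold, and let $x_0\in\partial\Omega$ satisfy $\lambda(x_0)\ge3$ and \eqref{E:sigma} with $t_0=T$. Then for every $y_0\in L^2(\Omega)$ there is a singular region at $(T,x_0)$. In particular, $\bar u_0$ is not bang-bang, and \eqref{E:meas} fails for every $\kappa>0$.
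\end{theo}
\begin{proof}
Since $p_\rho$ vanishes at $s=0$, we have $N(\rho)\le\norm{\partial_sp_\rho}_{L^2(Q_1)}$. This tends to zero by Lemma~\ref{L:decay}, so Lemma~\ref{L:crit} applies. Near $(T,x_0)$ we thus have $\bar p_0=0$ and $a<\bar u_0=f<b$.
\end{proof}

In three dimensions, condition \eqref{E:sigma} puts no restriction on smooth desired states if $a<0<b$.

\begin{coro}\label{C:never}
Let $a<0<b$ be constants, let $y_0\in L^2(\Omega)$, and let $y_d\in C^3(\overline{\Omega_U})$ vanish on $I\times\partial\Omega$. Then $\bar u_0$ is not bang-bang in each of the following cases.
\begin{enumerate}
\item $\Omega\subset\mathbb R^3$ is a box or a convex polyhedron with at most five vertices.
\item $\Omega$ is a triangle, and $a<-\Delta y_d(T,x_0)<b$ at a vertex $x_0$ of smallest angle.
\end{enumerate}
\end{coro}
\begin{proof}
On the boundary we have $f=-\Delta y_d$. At a vertex of a polyhedron, the second order Taylor polynomial of $y_d(T,\cdot)$ vanishes on three distinct planes and is therefore zero. So \eqref{E:sigma} holds in both cases, and we can combine Lemma~\ref{L:geo} with Theorem~\ref{T:final}.
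\end{proof}

For exponents down to $2$, and thus for right angles, we can prove a weaker statement.

\begin{theo}\label{T:right}
Let Assumption~\ref{A:data} hold, and let $x_0\in\partial\Omega$ satisfy $\lambda(x_0)\ge2$ and \eqref{E:sigma} with $t_0=T$. Then there is no neighborhood of $(T,x_0)$ in which $\bar u_0=a$ almost everywhere, and none in which $\bar u_0=b$ almost everywhere.
\end{theo}
\begin{proof}
Suppose that $\bar u_0=a$ in $Q_{\rho_0}$, after decreasing $\rho_0$. Then $\zeta\ge\sigma$ and $p\ge0$ there. Since $p(0)=0$, we get $w(0)=p_s(0)\ge0$ in $K\cap B_{\rho_0}$. The function
\[
\Gamma:=H(x)\,(s+\varepsilon)^{-d/2-\lambda}\exp\Big(-\frac{r^2}{4(s+\varepsilon)}\Big)
\]
solves $\Gamma_s=\Delta\Gamma$ and vanishes on $\partial K$. We test the second equation in \eqref{E:sys} with $\chi\Gamma$, where $\chi$ is the cutoff from the proof of Lemma~\ref{L:decay}. This gives
\[
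\sigma\iint\chi\Gamma\le-\iint w\,(\partial_s-\Delta)(\chi\Gamma).
\]
The right-hand side stays bounded as $\varepsilon\to0$, because its integrand vanishes in a fixed neighborhood of the origin. The left-hand side is at least $C^{-1}\int_0^\delta(s+\varepsilon)^{-\lambda/2}ds$ for some $\delta>0$, which is unbounded. The case $\bar u_0=b$ is symmetric.
\end{proof}

\subsection{Improved result for sharper corners}
For $t_0<T$, smallness of the time derivative no longer implies smallness of $p$. It does imply that blow-up limits are stationary, and these can be analyzed directly. In the borderline case $\lambda=4$ we follow the coefficient of $H$ through the scales, as is done for harmonic polynomials in \cite{ALS13}.

\begin{theo}\label{T:all}
Let Assumption~\ref{A:data} hold, let $y_0\in L^2(\Omega)$, and let $x_0\in\partial\Omega$ satisfy $\lambda(x_0)\ge4$. Then there is a singular region at $(t_0,x_0)$ for every $t_0\in(0,T]$ at which \eqref{E:sigma} holds.
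\end{theo}
\begin{proof}
By Theorem~\ref{T:final} we may assume $t_0<T$, so that we are in situation (I). We write $\zeta_\pm^0:=\zeta_\pm(0,0)$.

\emph{Step 1: Limits of $w_\rho$.}
Since $\lambda>2$, the Dirichlet problem $-\Delta_S\psi-2d\psi=1$ on $K\cap S^{d-1}$ has a bounded positive solution. Then $Z:=r^2\psi$ satisfies $-\Delta Z=1$ in $K$ and $Z=0$ on $\partial K$. For $|s_1|<\rho_0^2$ consider
\[
Z+\frac{r^2}{4d}+(s-s_1)^2\qquad\text{on }(s_1,s_1+\rho_0^2)\times(K\cap B_{\rho_0}).
\]
Applying $-\partial_s-\Delta$ gives at least $1/4$. The function is nonnegative, and it is bounded away from zero where $r=\rho_0$ or $s=s_1+\rho_0^2$. As $w$ and $\zeta$ are bounded, the maximum principle shows that a fixed multiple of it dominates $|w|$. Hence $|w|\le Cr^2$ in $Q_{\rho_0}$.

It follows that $w_\rho$ and, by Caccioppoli's inequality, $\nabla w_\rho$ are bounded in each $L^2(Q_R)$ as $\rho\to0$. By Lemma~\ref{L:decay}, the same is true for $\Delta p_\rho=\partial_sp_\rho-w_\rho$, and $\partial_sw_\rho=(\partial_s-\Delta)\partial_sp_\rho$ tends to zero in the sense of distributions. Every sequence $\rho_j\to0$ thus has a subsequence with
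\begin{equation}\label{E:W}
w_{\rho_j}\rightharpoonup W,\qquad\zeta_{\rho_j}\rightharpoonup\Delta W\qquad\text{in each }L^2(Q_R).
\end{equation}
The limit $W$ is independent of $s$, is of class $H^1$ on bounded subsets of $K$, vanishes on $\partial K$, and satisfies $|W|\le Cr^2$ and $|\Delta W|\le C$.

\emph{Step 2: $N$ is bounded.}
Suppose it is not. For a continuous function $g\ge0$ on $(0,\rho_0]$, put $g^*(\rho):=\max_{[\rho,\rho_0]}g$, and call $\rho$ a \emph{record} of $g$ if $g(\rho)=g^*(\rho)$. The records of an unbounded function accumulate at $0$. For $1\le R\le\rho_0/\rho$ we have
\[
\norm{p_\rho}_{L^2(Q_R)}\le R^{(d+10)/2}N^*(\rho).
\]
The time derivative and the Laplacian of $p_\rho/N^*(\rho)$ tend to zero in each $L^2(Q_R)$. By Caccioppoli's inequality, Rellich's theorem and the Liouville property, every sequence $\rho_j\to0$ has a subsequence with
\begin{equation}\label{E:cH}
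p_{\rho_j}/N^*(\rho_j)\to c_0H\qquad\text{in each }L^2(Q_R)\text{ and a.e.},
\end{equation}
where $c_0=0$ if $\lambda>4$. Along records of $N$ the limit has norm $1$ in $L^2(Q_1)$. Therefore $\lambda=4$.

Let $\eta:=1-r^2$ and $A(\rho):=\iint_{Q_1}p_\rho H\eta$. By \eqref{E:cH}, there is $\delta>0$ with $|A|\ge\delta N$ at all small records of $N$. Consequently $|A|^*(\rho)\ge\delta N^*(\rho)$ for all small $\rho$. Now choose records $\rho_j\to0$ of $|A|$ such that \eqref{E:W} and \eqref{E:cH} hold. Then $c_0\ne0$. We treat $c_0>0$, the other sign being symmetric. For large $j$ we have $A(\rho_j)>0$, and the record property gives $A'(\rho_j)\le0$.

On the other hand, \eqref{E:cH} shows that $\zeta_{\rho_j}\to\zeta_+^0$ almost everywhere. So $W+\zeta_+^0Z$ is harmonic, and $W=-\zeta_+^0Z$ by the Liouville property. Since $H$ is harmonic and homogeneous of degree $4$, we have
\[
\Delta(H\eta^2)=-4H\big((d+8)\eta+r\partial_r\eta\big).
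\]
Integration by parts and Lemma~\ref{L:decay} now yield
\begin{align*}
\rho A'(\rho)&=\iint_{Q_1}(2s\,\partial_sp_\rho+x\cdot\nabla p_\rho-4p_\rho)H\eta\\
&=\frac14\iint_{Q_1}\Delta p_\rho\,H\eta^2+o(1)=-\frac14\iint_{Q_1}w_\rho H\eta^2+o(1).
\end{align*}
Along $\rho_j$ this converges to $\frac14\zeta_+^0\iint_{Q_1}ZH\eta^2>0$, a contradiction.

\emph{Step 3: The stationary problem.}
As $N$ is bounded, there is a sequence $\rho_j\to0$ with \eqref{E:W} and with $p_{\rho_j}\to P$ in each $L^2(Q_R)$. The limit is independent of $s$, is of class $H^1$ on bounded subsets of $K$, vanishes on $\partial K$, and satisfies
\[
-\Delta P=W,\qquad \Delta W=\zeta_\pm^0\ \text{ where }\pm P>0,\qquad\int_{K\cap B_R}P^2\le CR^{d+8}.
\]
Let $\beta(z):=\max(\zeta_+^0z,\zeta_-^0z)$, and let $\mu\ge0$ be smooth on $\bar K$ with bounded support. We claim that
\begin{equation}\label{E:kato}
\int_K\mu|\nabla W|^2-\frac12\int_KW^2\Delta\mu=\int_K\mu\,\Delta W\,\Delta P\le\int_K\beta(P)\,\Delta\mu.
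\end{equation}
The equality is an integration by parts. The inequality is Kato's. To prove it, approximate $\beta$ by smooth convex functions $\beta_n$ with $\beta_n(0)=\beta_n'(0)=0$, whose derivatives are uniformly bounded and converge to $\beta'$ away from $0$. Then
\[
\int_K\mu\beta_n'(P)\Delta P=\int_K\beta_n(P)\Delta\mu-\int_K\mu\beta_n''(P)|\nabla P|^2 .
\]
We drop the last term and pass to the limit, using that $\Delta P=0$ almost everywhere on $\{P=0\}$.

The function $M:=r^{2-d-\lambda}\phi_1$ is harmonic in $K$. Fix $e\in K$. By convexity, $M(\cdot+e)$ is smooth and positive on $\bar K$. In \eqref{E:kato} we take for $\mu$ the product of $M(\cdot+e)$ and a standard cutoff between $B_R$ and $B_{2R}$. By homogeneity, $\norm{\Delta\mu}\le CR^{-d/2-\lambda}$ for large $R$. Hence
\[
\int_{K\cap B_R}M(x+e)\,|\nabla W|^2\,dx\le CR^{4-\lambda}.
\]
Put $W_R(x):=R^{-2}W(Rx)$ and $P_R(x):=R^{-4}P(Rx)$. If $\lambda>4$, then $\nabla W=0$. If $\lambda=4$, the integral over $K$ is finite and $M$ has degree $-(d+2)$, so that $\nabla W_R\to0$ in $L^2$ on compact subsets of $K$ as $R\to\infty$. In both cases the bounded functions $\Delta W_R$ tend to zero weakly in $L^2(K\cap B_1)$. The family $P_R$ is precompact in this space, and therefore
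\[
\sigma\int_{K\cap B_1}|P_R|\le\int_{K\cap B_1}P_R\,\Delta W_R\to0 .
\]
By precompactness, $P_R\to0$ in $L^2(K\cap B_1)$. For fixed $R$ we have $N(R\rho_j)\to\norm{P_R}_{L^2(Q_1)}$. Thus $\liminf_{\rho\to0}N(\rho)=0$, and Lemma~\ref{L:crit} completes the proof.
\end{proof}

\subsection{Tikhonov regularization}
A second hypothesis used in \cite{Dan18,DH20} is the $\bar p_\alpha$-measure condition
\[
\meas(I_\alpha)\le C\alpha^\kappa\quad\text{for small }\alpha>0,\qquad I_\alpha:=\{\alpha a<-\bar p_\alpha<\alpha b\}.
\]
It fails as well. In the model case $y_d=0$, the corner also limits the convergence rate itself.

\begin{coro}\label{C:tikh}
Let the assumptions of Theorem~\ref{T:final} hold.
\begin{enumerate}
\item We have $\liminf_{\alpha\to0}\meas(I_\alpha)>0$.
\item Let in addition $y_d=0$ and $y_0\ne0$, and let $a<0<b$ be constants. Then for every $\kappa>1/2$ there is $c_\kappa>0$ such that, for all small $\alpha>0$,
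\[
\norm{\bar u_\alpha-\bar u_0}_{L^1(\Omega_U)}\ge c_\kappa\alpha^\kappa.
\]
\end{enumerate}
\end{coro}
\begin{proof}
On an open set near $(T,x_0)$, the control $\bar u_0$ has a positive distance from both bounds. Outside $I_\alpha$ we have $\bar u_\alpha\in\{a,b\}$. The first claim thus follows from $\bar u_\alpha\to\bar u_0$ in $L^2(\Omega_U)$.

For the second claim let $\sigma:=\min(|a|,b)$. Both $p_{ss}$ and $\Delta^2p$ vanish almost everywhere on $\{p=0\}$, and \eqref{E:fourth} holds locally in all of $\Omega_U$. Hence $\bar u_0\in\{a,0,b\}$ almost everywhere. We apply interior parabolic $L^q$ estimates to $\bar y_\alpha$, and then to $\bar p_\alpha$ and its first derivatives. They show that $\bar p_\alpha$ is bounded in $C^{1,\gamma}$ on compact subsets of $\Omega_U$, for every $\gamma\in(0,1)$. Put $h:=\alpha^{1/(1+\gamma)}$.

Since $y_0\neq0$, we have $\bar p_0\not\equiv0$. Choose a compact cylinder in $\Omega_U$ that leads from the singular region into $\{\bar p_0\ne0\}$. It consists of parallel segments, parametrized by $\tau\in[0,1]$, on which $\bar u_0=0$ for $\tau\le3\delta$ and $|\bar u_0|\ge\sigma$ for $\tau\ge1-\delta$, with some $\delta>0$. Let $h\le\delta$. Along each segment, $g:=-\bar p_\alpha/\alpha$ satisfies
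\begin{equation}\label{E:osc}
|g'(\tau_1)-g'(\tau_2)|\le C/h\qquad\text{for }|\tau_1-\tau_2|\le h.
\end{equation}
We show that on almost every segment $|\bar u_\alpha-\bar u_0|\ge\sigma/4$ holds on an interval of length $h/C$. There are three cases.
\begin{itemize}
\item If $|g|<\sigma/2$ on $[\delta,1]$, we take the interval $[1-\delta,1]$.
\item Suppose that $|g(\tau_*)|\ge\sigma/2$ for some $\tau_*\in[\delta,2\delta]$. We move from $\tau_*$ in a direction in which the derivative of $|g|$ is nonnegative. By \eqref{E:osc}, $|g|\ge\sigma/4$ on an interval of length $h/C$, and $\bar u_0=0$ there.
\item Otherwise, the first $\tau_*\ge\delta$ with $|g(\tau_*)|=\sigma/2$ exceeds $2\delta$. The mean value theorem and \eqref{E:osc} give $|g'|\le C/h$ on $[\tau_*-h,\tau_*]$. So $\sigma/4\le|g|\le\sigma/2$ on an interval of length $h/C$. There $\bar u_\alpha=g$ has distance at least $\sigma/4$ from $\{a,0,b\}$.
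\end{itemize}
Fubini's theorem yields $\norm{\bar u_\alpha-\bar u_0}_{L^1(\Omega_U)}\ge h/C$. It remains to take $\gamma$ close to $1$.
\end{proof}

\section{A test example}
We finally consider the cooling of a hot plate. Let $d=2$ and $y_d=0$, and let $a<0<b$ be constants, so that \eqref{E:sigma} holds at every point. Let $e_1>0$ be a first Dirichlet eigenfunction of $-\Delta$ on $\Omega$, with eigenvalue $\nu_1$. We take $y_0=Me_1$ with a number $M>0$.

\begin{theo}\label{T:example}
In this example, the following holds with a constant $C$ independent of $M$.
\begin{enumerate}
\item If all angles of $\Omega$ exceed $\pi/4$, then $\bar p_0>0$ and $\bar u_0=a$ for $t<T-C/M$.
\item If all angles exceed $\pi/2$ and $M\ge C$, then $\bar u_0\equiv a$, and \eqref{E:meas} and \eqref{E:rate} hold for every $\kappa\in(0,1)$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $\mathcal G$ be the inverse of the Dirichlet Laplacian $-\Delta$. We first show that $\mathcal G^21\le Ce_1$ in the first case and $\mathcal G1\le Ce_1$ in the second. Away from the corners, this follows from Lipschitz regularity and Hopf's lemma.

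At a corner of angle $\omega$ we use polar coordinates with $|\vartheta|<\omega/2$. Then $\lambda=\pi/\omega>1$, and $H$ is a multiple of $r^\lambda\cos\lambda\vartheta$. Comparison on a small sector gives $H\le Ce_1$. For $0<\nu<3\lambda$ with $\nu\ne\lambda$, the function
\[
Z_\nu:=\frac{r^\nu}{\nu^2}\Big(\frac{\cos\nu\vartheta}{\cos(\nu\omega/2)}-1\Big)
\]
satisfies $-\Delta Z_\nu=r^{\nu-2}$ and $|Z_\nu|\le Cr^{\nu-\lambda}H$. Let $g\ge0$ be bounded on $\Omega$ with $g\le C_1r^{\nu-2}$ on the sector. Comparing $\mathcal Gg$ with $C_1Z_\nu+C_2H$ for large $C_2$, we find there
\[
\mathcal Gg\le Cr^{\min(\nu-\lambda,0)}H.
\]
If $\lambda<2$, the choice $\nu=2$ gives $\mathcal G1\le CH$ and $\mathcal G^21\le CH$. If $2\le\lambda<4$, we pick $\nu\in(\lambda-2,2)$ and get $\mathcal G1\le Cr^\nu$. A second application with $\nu+2$ in place of $\nu$ gives $\mathcal G^21\le CH$. This proves both inequalities.

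Since $\bar u_0\ge a$ and the heat semigroup preserves positivity, we have
\begin{align*}
\bar y_0(t)&\ge Me^{-\nu_1T}e_1-|a|\,\mathcal G1,\\
\bar p_0(t)=\int_t^Te^{(t'-t)\Delta}\bar y_0(t')\,dt'&\ge Me^{-2\nu_1T}(T-t)\,e_1-|a|\,\mathcal G^21 .
\end{align*}
The second line proves the first claim. In the obtuse case, the first line gives $\bar y_0\ge e_1$ for large $M$. Hence $\bar p_0\ge e^{-\nu_1T}(T-t)e_1>0$ and $\bar u_0\equiv a$. For $\kappa<1$ the function $\bar p_0^{-\kappa}$ is integrable, because $\lambda\kappa<2$ at each corner. Chebyshev's inequality yields \eqref{E:meas}, and \eqref{E:rate} follows.
\end{proof}

The first part shows that the threshold $4$ in Theorem~\ref{T:all} cannot be lowered for $d=2$. The second part shows the same for the threshold $2$ in Theorem~\ref{T:right}. In particular, cooling at full power everywhere is optimal for large $M$ if and only if all angles are obtuse. In that case \eqref{E:rate} holds for every $\kappa<1$. On a triangle, Corollary~\ref{C:tikh} excludes every $\kappa>1/2$, whatever the value of $M$.

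Let us mention that the exponent $3$ in Theorem~\ref{T:final} comes from our choice of weight in Lemma~\ref{L:pos}, and we do not claim that it is optimal. In the plane, the optimal threshold lies in $[2,3]$. Whether a right angle already forces a singular region at the final time remains open.

\begin{thebibliography}{AMPR15}
\bibitem[ADS02]{ADS02} S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev. \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, 2002.
\bibitem[ALS13]{ALS13} J.~Andersson, E.~Lindgren, and H.~Shahgholian. Optimal regularity for the no-sign obstacle problem. \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem[AMPR15]{AMPR15} T.~Apel, M.~Mateos, J.~Pfefferer, and A.~R\"osch. On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains. \emph{SIAM J. Control Optim.} 53 (2015). arXiv:1505.00413.
\bibitem[BPV19]{BPV19} L.~Bonifacius, K.~Pieper, and B.~Vexler. Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls. \emph{SIAM J. Control Optim.} 57 (2019). arXiv:1809.04886.
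\bibitem[CWW18]{CWW18} E.~Casas, D.~Wachsmuth, and G.~Wachsmuth. Second-order analysis and numerical approximation for bang-bang bilinear control problems. \emph{SIAM J. Control Optim.} 56 (2018). arXiv:1707.06880.
\bibitem[Dan18]{Dan18} N.~von Daniels. Tikhonov regularization of control-constrained optimal control problems. \emph{Comput. Optim. Appl.} 70 (2018). arXiv:1704.05797.
\bibitem[DH12]{DH12} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.} 51 (2012).
\bibitem[DH20]{DH20} N.~von Daniels and M.~Hinze. Variational discretization of a control-constrained parabolic bang-bang optimal control problem. \emph{J. Comput. Math.} 38 (2020). arXiv:1707.01454.
\bibitem[Maz02]{Maz02} V.~Maz'ya. The Wiener test for higher order elliptic equations. \emph{Duke Math. J.} 115 (2002).
\bibitem[Sha06]{Sha06} H.~Shahgholian. When does the free boundary enter into corner points of the fixed boundary? \emph{J. Math. Sci.} 132 (2006), 371--377.
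\bibitem[Spe73]{Spe73} E.~Sperner, Jr. Zur Symmetrisierung von Funktionen auf Sph\"aren. \emph{Math. Z.} 134 (1973).
\bibitem[WW11]{WW11} G.~Wachsmuth and D.~Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011).
\end{thebibliography}
\end{document}
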